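# Optimal Robust Policies for Multi-Period Feature-Based Inventory Control with Wasserstein Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-period version of the feature-based newsvendor, with one item, backlogging, zero lead time, constant holding and backorder rates, and convex piecewise-linear ordering costs that may include capacities. The policy may be any measurable function of the history. It must hedge against every feature–demand process whose law on each window of $w$ consecutive periods lies in a Wasserstein ball around the data. Dependence is otherwise arbitrary, and taking $w$ equal to the horizon gives the usual multistage Wasserstein ball. For every finite Wasserstein order, we reduce this problem exactly to a finite convex program and construct an optimal policy from its solution. For fixed $w$, the program has polynomial size in the horizon and the sample size. For order one and the $\ell_1$ or $\ell_\infty$ feature norm, it is a linear program solvable in time $N^{O(2^w)}$, where $N$ is the input length. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(2^w)$ for $\ell_\infty$ features of unrestricted dimension. For order one and $w\ge2$, we also obtain a $2(w-1)$-approximation from a program whose size is polynomial in $w$ as well.

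*Key words:* Side information, Inventory management, Multistage distributionally robust optimization, Adjustable robust optimization

## 1. Introduction

A manager who orders from historical data needs a rule for feature values that have never occurred. Zhang, Yang and Gao (2024) found such a rule for the newsvendor. They optimized over all measurable policies against a 1-Wasserstein ball, and showed that a linear program followed by an explicit interpolation, the Shapley extension, is exactly optimal. Their argument needs a single scalar decision and a transport cost that obeys the triangle inequality. They left other Wasserstein orders and other adjustable problems open.

Most products are ordered repeatedly, and leftovers are carried forward. A policy is then a function of an entire path of features and demands. Empirical risk minimization degenerates more severely than in one period: the first feature typically identifies the training path, so the fitted policy behaves as if it knew the future. A robust formulation removes this defect, but leaves an optimization over path-dependent policies against path-dependent distributions. Even with known independent demands, single-item inventory control is #P-hard (Halman et al. 2009). This leads to our question: *Can the optimal robust policy still be computed exactly when inventory is carried over and the data are serially dependent?*

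We constrain the law of every window of $w$ consecutive periods to be close to its empirical counterpart, and impose nothing else. The choice $w=1$ trusts only one-period information, $w=2$ also trusts transitions, and $w=T$ is the standard ball over paths of length $T$. For the model of Section 2, which has backlogging, zero lead time and constant holding and backorder rates, we prove the following.

(I) For every $w$ and every finite Wasserstein order, a finite convex program gives the exact optimal value and an optimal policy (Theorem 1). Its size is polynomial for fixed $w$. The policy uses only the inventory, the current feature and the last $w-1$ observations, although the adversary has unlimited memory. With linear ordering costs it is a base-stock policy whose level is the saddle value of an explicit matrix.

(II) For order one and $\ell_\infty$ features of unrestricted dimension, the exponent of the running time is $\Theta(2^w)$ under the Exponential Time Hypothesis (ETH). The standard ball is NP-hard even when the horizon is logarithmic in the sample size (Theorem 2).

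(III) For order one, the Shapley extension remains optimal over any horizon when $w=1$ and ordering costs are linear. For $w\ge2$, a polynomial-size program gives a $2(w-1)$-approximation. We also bound the out-of-sample cost when orders are free and uncapacitated (Section 4).

The proof rests on one observation. Against a scalar decision, the adversary needs to mix only two continuations. Each observation lies in at most $w$ windows, so its choice depends on only $w$ levels of the resulting binary tree.

### 1.1. Related Literature

*On feature-based robust policies.* The closest work is Zhang, Yang and Gao (2024), whose model corresponds to one period and order one. Yang et al. (2022) study one-period rules under causal transport. García Trillos and García Trillos (2025) give one-stage barycentric duals for general losses and transport costs. Our contribution concerns many periods; the one-period duality is not new.

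*On multistage robust optimization.* Bertsimas, McCord and Sturt (2023) allow side information and approximate the policy by decision rules. Zhang and Sun (2022) give iterative methods for stagewise Wasserstein sets. Gao, Arora and Huang (2024) derive dynamic programs for nested-distance balls under stagewise independence. Exact solutions are known for box uncertainty (Bertsimas, Iancu and Parrilo 2010) and martingale demand (Xin and Goldberg 2022). With independent demands and moment constraints, base-stock policies can be suboptimal (Xin and Goldberg 2021). We know of no earlier exact polynomial-time result over all policies for a multi-period Wasserstein model with features and unrestricted dependence.

*On marginal information.* Overlapping marginals were used for static decisions by Doan, Li and Natarajan (2015). Fan, Park and Xu (2023) prove duality for Wasserstein balls around marginals. Our Lemma EC.1 is an elementary result of this kind.

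*On the techniques.* Lemma 1 is a form of Fourier–Motzkin elimination, which Zhen, den Hertog and Sim (2018) brought to adjustable optimization. It plays the role of the two-point interpolation in the Shapley extension. Our lower bound borrows the idea of encoding cliques in barycenters from Altschuler and Boix-Adserà (2022), and uses a betting strategy in the style of Cover (1965).

Section 2 states the model and the main results, and Section 3 proves them. Section 4 discusses consequences, and Section 5 concludes. Supporting proofs are in the appendices.

## 2. Model Setup and Main Results

### 2.1. Policy Optimization for Feature-Based Inventory Control

In period $t\in[T]:=\{1,\dots,T\}$, the manager holds inventory $I_t$ and observes a feature $x_t\in(\mathbb R^d,\|\cdot\|)$. She chooses the inventory level $y_t$, a demand $z_t\ge0$ occurs, and $I_{t+1}=y_t-z_t$. The initial inventory $I_1$ is given. Write $\xi_t=(x_t,z_t)$ and $\xi=(\xi_1,\dots,\xi_T)$.

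A policy is a sequence of Borel maps $y_t=f_t(\xi_{<t},x_t)$. Its cost is

$$C^f(\xi)=\sum_{t=1}^T\big\{c_t(y_t-I_t)+\Psi(y_t-z_t)\big\},\qquad \Psi(u)=\max\{hu,-bu\},$$

where $h,b>0$. The ordering cost $c_t$ is nonnegative, convex and piecewise linear on a nonempty closed interval, and is $+\infty$ elsewhere. This allows capacities, tiered prices and disposal. Let $\Gamma$ be the finite set consisting of $0$ and all slopes of all the $c_t$. Put

$$\check c_t(\pi)=\inf_q\{c_t(q)+\pi q\}.$$

### 2.2. Distributionally Robust Formulation

The data are $n$ paths $\hat\xi^k$, with empirical distribution $\widehat{\mathbb P}$. Fix an order $p\in[1,\infty)$, a window length $w\in[T]$ and a radius $\rho>0$. Windows are named by their last period $t\in\mathcal T:=\{w,\dots,T\}$. Define

$$\delta_\tau^k=\|x_\tau-\hat x_\tau^k\|^p+|z_\tau-\hat z_\tau^k|^p,\qquad D_t^k(\xi)=\sum_{\tau=t-w+1}^t\delta_\tau^k,$$

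and let $\delta_\tau=(\delta_\tau^k)_{k\in[n]}$. Let $\mathcal W_t(\mathbb P,\widehat{\mathbb P})$ be the $p$-Wasserstein distance between the two laws of window $t$, under the transport cost used in $D_t^k$. Our problem is

$$v_P:=\inf_f\sup_{\mathbb P\in\mathfrak M}\mathbb E_{\mathbb P}[C^f],\qquad \mathfrak M=\{\mathbb P:\ \mathcal W_t(\mathbb P,\widehat{\mathbb P})\le\rho\ \text{ for all }t\in\mathcal T\}.\tag{P}$$

No independence, Markov or rectangularity condition is imposed on $\mathbb P$.

### 2.3. Main Results

The finite program is indexed by three kinds of objects. Each carries a slope $\pi$, which is a shadow price of inventory, and some probability vectors $\nu_u$ on $[n]$. The vector $\nu_u$ describes which training path the adversary intends to match with window $u$.

A *plan* at time $t$ is a tuple $\omega=(\pi_\omega,\nu_t,\dots,\nu_{t+w-2})$. Let $e_k$ be the $k$th unit vector, and start from $\Omega_{T+1}=\{(0,e_1,\dots,e_1)\}$. For $t=T,\dots,1$, define the following.

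- A *branch* is a triple $\beta=(\sigma,k,\omega')\in\{h,-b\}\times[n]\times\Omega_{t+1}$. Its slope is $\pi_\beta=\sigma+\pi_{\omega'}$. Its vectors are $\nu_t=e_k$ and the vectors $\nu_{t+1},\dots,\nu_{t+w-1}$ of $\omega'$.
- A *mixture* is a triple $m=(\beta,\beta',\alpha)$. Its slope $\pi_m$ and its vectors are the averages of those of the branches $\beta$ and $\beta'$, with weights $\alpha$ and $1-\alpha$. We require $\check c_t(\pi_m)>-\infty$ and one of two conditions: either $\beta=\beta'$ and $\alpha=1$, or $\pi_\beta<\pi_m<\pi_{\beta'}$ and $-\pi_m\in\Gamma$.
- The plan $\omega(m)$ keeps the slope and vectors of $m$, but drops $\nu_{t+w-1}$. The set of these plans is $\Omega_t$.

The program has variables $\lambda_t\ge0$ and $s_t\in\mathbb R^n$ for $t\in\mathcal T$. Both are set to zero for other $t$. For an object at time $t$, define

$$\mu_\tau=\sum_{u=t}^{\tau+w-1}\lambda_u\nu_u\in\mathbb R^n_+,\tag{1}$$

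where $\tau<t$ for plans and $\tau\le t$ for branches and mixtures. A superscript names the object. Define also

$$B_t(\mu)=\inf_x\sum_k\mu_k\|x-\hat x_t^k\|^p,\qquad H_t(\pi,\mu)=\inf_{z\ge0}\Big\{\pi z+\sum_k\mu_k|z-\hat z_t^k|^p\Big\}.$$

Both functions are concave in $\mu$, and $\mu_\tau$ is linear in $\lambda$. With $\bar s_t=\frac1n\sum_ks_{tk}$, real variables $a$ and $g$, and $a_{T+1}=0$, the following program is therefore convex:

$$
\begin{aligned}
\min\quad&a_0+\sum_{t\in\mathcal T}(\lambda_t\rho^p+\bar s_t)\\
\text{s.t.}\quad&a_0\ge a_1(\omega)+\pi_\omega I_1,\\
&g_t(\beta)\ge a_{t+1}(\omega')-s_{tk}-H_t(\pi_\beta,\mu_t^\beta),\\
&a_t(\omega(m))\ge\check c_t(\pi_m)+\alpha g_t(\beta)+(1-\alpha)g_t(\beta')-B_t(\mu_t^m).
\end{aligned}\tag{F}
$$

The constraints range over all $\omega\in\Omega_1$ and, for each $t$, all branches $\beta=(\sigma,k,\omega')$ and mixtures $m=(\beta,\beta',\alpha)$.

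**Theorem 1.** *In the model of Sections 2.1 and 2.2, problem (P) is solved as follows.*

(I) *[Finite program] Program (F) has an optimal solution, and its value is $v_P$. It has at most $n^{2^{w+1}-2}(2T|\Gamma|)^{O(2^w)}$ variables and constraints.*

(II) *[Extension to all histories] From an optimal solution, define*

$$\ell_\beta=g_t(\beta)-\sum_k\mu_{t,k}^\beta\|x_t-\hat x_t^k\|^p-\sum_{\tau<t}\langle\mu_\tau^\beta,\delta_\tau\rangle,\qquad G_t(y)=\max_\beta\{\ell_\beta+\pi_\beta y\}.\tag{2}$$

*Any policy that chooses $y_t\in\arg\min_y\{c_t(y-I_t)+G_t(y)\}$ is optimal, and such a policy exists. The function $G_t$ depends only on $x_t$ and the previous $w-1$ observations.*

*If $c_t(q)=\gamma_tq$ on $[0,\bar q_t]$, with $\bar q_t\le\infty$, one may take $y_t$ to be the point of $[I_t,I_t+\bar q_t]$ nearest to*

$$S_t=\min_{\beta'}\max_\beta\frac{\ell_\beta-\ell_{\beta'}}{\pi_{\beta'}-\pi_\beta}=\max_\beta\min_{\beta'}\frac{\ell_\beta-\ell_{\beta'}}{\pi_{\beta'}-\pi_\beta}.\tag{3}$$

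*Here the branches satisfy $\pi_\beta<-\gamma_t<\pi_{\beta'}$. If there is no such $\beta$, nothing is ordered.*

**Remark 1.** Section 4.1 writes (F) in conic form. For $p=1$, rational data and the $\ell_1$ or $\ell_\infty$ norm, it is a linear program solvable in time $N^{O(2^w)}$, where $N$ is the input length. For the Euclidean norm and $p\in\{1,2\}$, it is a second-order cone program of size $N^{O(2^w)}$.

The dependence on $w$ cannot be avoided in general.

**Theorem 2.** *Consider instances with $w=T\le\log_2n$, $p=h=b=1$, $I_1=0$, free uncapacitated orders, and $\ell_\infty$ features whose dimension is part of the input. Given a rational $v>0$, it is NP-hard to distinguish*

$$v_P\ge v\qquad\text{from}\qquad v_P\le\big(1-2^{-w-3}/w\big)\,v.$$

*Unless ETH fails, no algorithm distinguishes these cases in time $F(w)N^{o(2^w)}$ for any computable $F$.*

## 3. Proof of Main Results

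### 3.1. The Extension Policy and Its Optimality

For $t\in\mathcal T$, let $\phi_t(\xi)=\min_k\{s_{tk}+\lambda_tD_t^k(\xi)\}$, and let $\phi_t=0$ otherwise. By Lemma EC.1 in Appendix A, every policy satisfies

$$\sup_{\mathbb P\in\mathfrak M}\mathbb E_{\mathbb P}[C^f]=\inf_{\lambda\ge0,\,s}\Big\{\sum_{t\in\mathcal T}(\lambda_t\rho^p+\bar s_t)+\sup_\xi\Big[C^f(\xi)-\sum_t\phi_t(\xi)\Big]\Big\}.\tag{4}$$

For fixed $(\lambda,s)$, the manager thus faces a deterministic game. Its state includes $w-1$ arbitrary observations. We show that its value functions nevertheless belong to a finite-dimensional family.

First, note that every $\Omega_t$ contains a plan of slope zero. Indeed, if $\Omega_{t+1}$ does, then time $t$ has branches of slopes $h$ and $-b$. These can be mixed to slope zero, since $0\in\Gamma$ and $\check c_t(0)\ge0$. Two consequences follow. Each $G_t$ is coercive, and every branch has positive weight in some mixture of slope zero.

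**Lemma 1 (Two branches suffice).** *For any real intercepts $\ell_\beta$ and any $I$,*

$$\min_y\Big\{c_t(y-I)+\max_\beta(\ell_\beta+\pi_\beta y)\Big\}=\max_m\big\{\check c_t(\pi_m)+\pi_mI+\alpha\ell_\beta+(1-\alpha)\ell_{\beta'}\big\}.$$

*Proof.* Write $G$ for the inner maximum. It dominates the average of any two of its lines, which gives "$\ge$".

A minimizer $y^*$ exists by coercivity. The set $\partial G(y^*)\cap\big(-\partial c_t(y^*-I)\big)$ is a nonempty compact interval. Let $\pi$ be its left endpoint. Either $\pi$ is the slope of a line active at $y^*$, or it lies strictly between two active slopes and $-\pi$ is a slope of $c_t$. In both cases,

$$\check c_t(\pi)=c_t(y^*-I)+\pi(y^*-I).$$

Hence there is a mixture of active lines with slope $\pi$. Its value on the right-hand side is $c_t(y^*-I)+G(y^*)$. ∎

Given $\lambda$ and real numbers $a_t(\omega)$, define

$$V_t(I,\xi_{<t})=\max_{\omega\in\Omega_t}\Big\{a_t(\omega)+\pi_\omega I-\sum_{\tau<t}\langle\mu_\tau^\omega,\delta_\tau\rangle\Big\}.$$

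In particular, $V_{T+1}=0$.

**Lemma 2 (Finite recursion).** *If the time-$t$ constraints of (F) hold, then*

$$G_t(y)\ge\sup_{z_t\ge0}\big\{\Psi(y-z_t)-\phi_t(\xi)+V_{t+1}(y-z_t,\xi_{\le t})\big\},\tag{5}$$

$$V_t(I,\xi_{<t})\ge\sup_{x_t}\min_y\{c_t(y-I)+G_t(y)\}.\tag{6}$$

*Equality holds in (5) and (6) when $g_t$ and $a_t$, respectively, take the least values allowed by (F). If some $H_t(\pi_\beta,\mu_t^\beta)$ equals $-\infty$, the supremum in (5) is $+\infty$ for every $y$ and every history.*

*Proof.* The three terms in (5) are maxima over $\sigma$, $k$ and $\omega'$. By (1), for $\tau\le t$,

$$\mu_\tau^\beta=\mu_\tau^{\omega'}+\lambda_te_k\mathbf 1\{\tau>t-w\}.$$

Their sum therefore equals

$$\max_\beta\Big\{a_{t+1}(\omega')-s_{tk}+\pi_\beta(y-z_t)-\sum_{\tau\le t}\langle\mu_\tau^\beta,\delta_\tau\rangle\Big\}.$$

The supremum over $z_t$ commutes with this maximum and turns the terms involving $z_t$ into $-H_t(\pi_\beta,\mu_t^\beta)$. Comparison with (2) proves all claims about (5).

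By Lemma 1, the minimum in (6) is the maximum over mixtures of

$$\check c_t(\pi_m)+\pi_mI+\alpha g_t(\beta)+(1-\alpha)g_t(\beta')-\sum_k\mu_{t,k}^m\|x_t-\hat x_t^k\|^p-\sum_{\tau<t}\langle\mu_\tau^m,\delta_\tau\rangle.$$

The set of mixtures does not depend on $x_t$. The supremum over $x_t$ thus turns the first sum, with its sign, into $-B_t(\mu_t^m)$. For $\tau<t$, the vector $\mu_\tau^m$ does not involve $\nu_{t+w-1}$, so it equals $\mu_\tau^{\omega(m)}$. Grouping the mixtures by their plans proves the claims about (6). ∎

**Proof of Theorem 1.** *Upper bound.* Take any feasible solution of (F), and let $f$ choose minimizers as in part (II). Such a Borel policy exists, because the smallest minimizer is a semialgebraic function of $I_t$ and the intercepts. By (6),

$$c_t(y_t-I_t)+G_t(y_t)\le V_t(I_t,\xi_{<t}).\tag{7}$$

Combine this with (5) and sum over $t$. Every path satisfies

$$C^f(\xi)-\sum_t\phi_t(\xi)\le V_1(I_1)\le a_0.\tag{8}$$

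By (4), the worst-case cost of $f$ is at most the objective value of this solution.

*Lower bound.* Fix any policy $f$ and any $(\lambda,s)$ for which $M:=\sup_\xi[C^f-\sum_t\phi_t]$ is finite. Define

$$M_t(\xi_{<t})=\sup_{\xi_{\ge t}}\sum_{u\ge t}\big\{c_u(y_u-I_u)+\Psi(y_u-z_u)-\phi_u(\xi)\big\},$$

with decisions made by $f$. Each $M_t(\xi_{<t})$ is finite, since $M$ is.

Assign to $g_T,a_T,\dots,g_1,a_1$, in this order, their least allowed values. We show by backward induction that these are finite and that $V_t(I_t,\xi_{<t})\le M_t(\xi_{<t})$. The claim is trivial at $T+1$. If it holds at $t+1$, then for every $x_t$,

$$c_t(y_t-I_t)+\sup_{z_t}\{\Psi(y_t-z_t)-\phi_t+V_{t+1}\}\le M_t(\xi_{<t})<\infty.$$

By Lemma 2, all the $H_t$ terms are finite, and hence so are $g_t$ and $a_t$. The equalities in (5) and (6) now give the claim at $t$.

Thus $a_0=M$ completes a feasible solution of (F). By (4), the value of (F) is at most $v_P$. Lemma EC.2 shows that this value is attained. The upper bound then proves that the policy in part (II) is optimal.

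*Size.* By backward induction, every slope belongs to

$$\Pi=\{-\gamma+ih-jb:\ \gamma\in\Gamma,\ i,j\in\mathbb Z_+,\ i+j\le T\},\qquad|\Pi|\le|\Gamma|(T+1)^2.$$

A weight $\alpha\ne1$ is determined by three slopes. All weights therefore lie in a set $\mathcal A\ni1$ with $|\mathcal A|\le|\Pi|^3$. Define

$$\mathcal N_0=\{e_1,\dots,e_n\},\qquad\mathcal N_{r+1}=\{\alpha\nu+(1-\alpha)\nu':\ \alpha\in\mathcal A,\ \nu,\nu'\in\mathcal N_r\}.$$

Since $|\mathcal A||\mathcal N_{r+1}|\le(|\mathcal A||\mathcal N_r|)^2$, we have $|\mathcal N_r|\le(n|\mathcal A|)^{2^r}$.

Another backward induction shows that a branch at time $t$ has $\nu_{t+r}\in\mathcal N_r$ for $0\le r<w$. Indeed, $\nu_t$ is a unit vector, and each other vector is a mixture of two vectors from branches at time $t+1$ (or is $e_1$ if $t=T$). Each period therefore has at most

$$2|\Pi|\,(n|\Pi|^3)^{2^w-1}$$

branches. The number of mixtures is at most $|\Gamma|$ times the square of this number. This proves the size bound. The claim about memory follows because $\mu_\tau^\beta=0$ for $\tau\le t-w$.

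*Base-stock form.* Add $\gamma_ty$ to every line in (2). The lines $\beta$ in (3) are then strictly decreasing, and the lines $\beta'$ are strictly increasing. A line of the second kind exists because $h+\gamma_t>0$.

Line $\beta'$ is at least line $\beta$ exactly when $y\ge(\ell_\beta-\ell_{\beta'})/(\pi_{\beta'}-\pi_\beta)$. The increasing envelope is at least the decreasing envelope if and only if some $\beta'$ dominates every $\beta$. This in turn holds if and only if every $\beta$ is dominated by some $\beta'$. Both expressions in (3) thus equal the crossing point of the two envelopes.

This point minimizes $\gamma_ty+G_t(y)$, whether or not there are flat lines. By convexity, its projection minimizes over the feasible interval. If there is no decreasing line, $y_t=I_t$ is a minimizer. ∎

### 3.2. Why the Exponent Cannot Be Improved

The size bound counts binary trees with $2^w$ leaves. We now force the adversary to use such a tree, with leaves that form a clique.

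**Proof of Theorem 2.** In Multicolored Clique, the vertices of a graph have $K$ colors, each color occurs, and edges join distinct colors. The question is whether there is a clique of size $K$. This problem is NP-hard, and under ETH it has no $F(K)n^{o(K)}$ algorithm (Cygan et al. 2015, Chapter 14). By adding universal vertices with new colors, assume $K=2^w$ with $w\ge2$.

Let the vertex set be $[n]$, and write the color of $k$ as $\chi(k)\in\{0,1\}^w$. Put $\mathsf d_{jk}=0$, $2$ or $4$ according as $j$ and $k$ are equal, adjacent or nonadjacent. This is a metric. Take $T=w$, $d=n$, and

$$\hat x_1^k=\tfrac18(\mathsf d_{kl})_{l\in[n]},\qquad\hat x_t^k=0\ \ (t\ge2),\qquad\hat z_t^k=2+\chi_t(k),\qquad\rho=\frac K{8n}.$$

Then $\|\hat x_1^j-\hat x_1^k\|_\infty=\mathsf d_{jk}/8$. Set $v=4w\rho$.

*A clique exists.* Its first-period features have range at most $1/4$ in each coordinate, so one point is within $1/8$ of all of them. Move the first-period features of these $K$ paths to that point. The transport cost is at most $\rho$. Conditional on these paths, features are constant and demands are independent and uniform on $\{2,3\}$. Every policy then pays at least $1/2$ per period. Thus $v_P\ge Kw/(2n)=v$.

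*No clique exists.* Set

$$\kappa=2^{-w-1},\qquad\eta=\kappa/w,\qquad\Lambda=\tfrac w2(1-\eta/4)\ge\tfrac{3w}8.$$

Lemma EC.3 gives a rule that observes $x_1$ and predicts a bit string sequentially, by numbers $\theta_t\in[0,1]$. On the string $\chi(k)$, it satisfies

$$\sum_t|\theta_t-\chi_t(k)|\le8\Lambda\|x_1-\hat x_1^k\|_\infty\qquad\text{for every }k.\tag{9}$$

Let $f$ read each demand as the bit $\mathbf 1\{z_t\ge5/2\}$ and choose $y_t=\max\{I_t,2+\theta_t\}$. Then $y_t\in[2,3]$ on every path. Fix $k$, and let $R=\sum_t|z_t-\hat z_t^k|$.

- If $R<1/2$, the bits are read as $\chi(k)$. Also $I_t<2$, so $y_t=2+\theta_t$. Hence $C^f\le8\Lambda\|x_1-\hat x_1^k\|_\infty+R$.
- If $R\ge1/2$, then $C^f\le w+R\le(2w+1)R\le8\Lambda R$.

In both cases $C^f\le8\Lambda D_T^k$. Using $s=0$ and $\lambda_T=8\Lambda$ in (4) gives $v_P\le8\Lambda\rho=(1-\eta/4)v$.

The instance has length polynomial in $n$, and $2^w=K\le n$. Both assertions follow. ∎

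## 4. Discussions

The propositions in this section are proved in Appendix C.

### 4.1. Linear and Conic Programming Reformulations

Let $\psi(a,\mu)=\sup_{r\ge0}\{ar-\mu r^p\}$ for $a,\mu\ge0$. The distance terms in $B_t$ and $H_t$ are finite convex functions, so Fenchel duality gives

$$B_t(\mu)=\max\Big\{\sum_k\big[\langle v_k,\hat x_t^k\rangle-\psi(\|v_k\|_*,\mu_k)\big]:\ \sum_kv_k=0\Big\},$$

$$H_t(\pi,\mu)=\max\Big\{\sum_k\big[v_k\hat z_t^k-\psi(|v_k|,\mu_k)\big]:\ \sum_kv_k\le\pi\Big\}.$$

Both functions enter (F) with a negative sign on the smaller side of an inequality. The $v_k$ can therefore be made additional variables.

For $p=1$, the term $\psi(a,\mu)$ is the constraint $a\le\mu$. For $p=2$, it is the perspective function $a^2/(4\mu)$. Each entry of a vector $\nu_u$ is a sum of at most $2^w$ products of at most $w$ weights, so all coefficients have length $2^{O(w)}N^{O(1)}$. This proves Remark 1.

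### 4.2. Relation to the Shapley Policy

When $w=1$, a plan is just a slope, and the size of (F) is quadratic in $n$. For order one, the base-stock levels then need to be computed only at the training features.

**Proposition 1.** *Let $w=p=1$ and $c_t(q)=\gamma_tq$ on $[0,\bar q_t]$. In a period where the level (3) is defined, let $S^j$ be its value at $\hat x_t^j$. The policy remains optimal when (3) is replaced by the Shapley extension*

$$S(x)=\min_j\max_k\frac{\|x-\hat x_t^k\|\,S^j+\|x-\hat x_t^j\|\,S^k}{\|x-\hat x_t^j\|+\|x-\hat x_t^k\|},$$

*where a ratio with zero denominator is read as $S^j$.*

The interpolation of Zhang, Yang and Gao is thus exactly optimal under carryover and capacities. Only the values being interpolated change.

### 4.3. Long Windows

Theorem 2 concerns exact or very accurate solutions. A coarser solution is available for all $w$. Write $v_P(\rho)$ to display the radius.

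Define a *lifted* problem with features $\tilde x_t=(\xi_{t-w+2},\dots,\xi_{t-1},x_t)$, where entries before period one are zero. Its norm is the sum of the norms of the entries. It has window length two and radius $2\rho$. Its program (F) has size polynomial in $n$, $T$, $|\Gamma|$, $d$ and $w$, and is linear for $p=1$ with the $\ell_1$ or $\ell_\infty$ norm.

**Proposition 2.** *Let $p=1$ and $w\ge2$. An optimal policy $\tilde f$ of the lifted problem, run on the actual history, satisfies*

$$\sup_{\mathbb P\in\mathfrak M}\mathbb E_{\mathbb P}[C^{\tilde f}]\le v_P\big(2(w-1)\rho\big)\le2(w-1)\,v_P(\rho).$$

### 4.4. Out-of-Sample Bound

Arbitrary dependence beyond a window might seem too pessimistic. It costs little when the demand in a window is likely to exhaust old stock.

**Proposition 3.** *Let $p=1$ and $I_1=0$, with free uncapacitated orders. Suppose the true law $\mathbb P^\star$ lies in $\mathfrak M$. Let $f^S$ be any base-stock policy with $L$-Lipschitz levels $S_t(x_t)\in[0,\bar S]$. An optimal policy $f^*$ of (P) satisfies*

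$$\mathbb E_{\mathbb P^\star}[C^{f^*}]\le v_P\le\mathbb E_{\mathbb P^\star}[C^{f^S}]+T\big\{4(h\vee b)(L\vee1)\rho+(h+b)\bar o_w\big\},$$

*where $\bar o_w=\max_{w<t\le T}\mathbb E_{\mathbb P^\star}\big(\bar S-\sum_{u=t-w+1}^{t-1}z_u\big)_+$, and $\bar o_T=0$.*

Suppose the training paths are independent, the observations lie in a fixed bounded set, and $w(d+1)\ge3$. Each $\mathbb E\,\mathcal W_t(\mathbb P^\star,\widehat{\mathbb P})$ is then $O(n^{-1/(w(d+1))})$ (Fournier and Guillin 2015). By McDiarmid's inequality and a union bound, $\mathbb P^\star\in\mathfrak M$ with probability at least $1-\varepsilon$ for

$$\rho=C_0\Big(n^{-1/(w(d+1))}+\sqrt{\log(T/\varepsilon)/n}\Big),$$

where $C_0$ does not depend on $n$, $T$ or $\varepsilon$. The horizon therefore enters the radius only logarithmically.

## 5. Concluding Remarks

In the backlogging model studied here, exact robust policy optimization survives carryover, capacities and serial dependence. Its difficulty is governed by the length of the window on which the data are trusted. The horizon contributes only polynomially when that length is fixed.

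The results have limits. The exact program grows quickly with $w$, and we have not tested it numerically. The lower bound is proved for $\ell_\infty$ features of unrestricted dimension. Positive lead times make the inventory state multidimensional, and fixed ordering costs destroy convexity. Our proof covers neither.

## Appendix A: Proofs for Section 3.1

**Lemma EC.1.** *Identity (4) holds with $C^f$ replaced by any Borel function $C$ with values in $[0,\infty]$.*

*Proof.* A law belongs to $\mathfrak M$ exactly when $\xi$ can be coupled with indices $(J_t)_{t\in\mathcal T}$ such that each $J_t$ is uniform on $[n]$ and $\mathbb E D_t^{J_t}(\xi)\le\rho^p$. To obtain these indices, take an optimal coupling for each window and draw the indices independently given $\xi$. It follows that $\mathbb E\phi_t\le\bar s_t+\lambda_t\rho^p$, which proves "$\le$".

For probability vectors $\zeta_t$ and real numbers $r_t$, let $\varphi(\zeta,r)$ be the supremum of $\mathbb EC$ over joint laws with $J_t\sim\zeta_t$ and $\mathbb ED_t^{J_t}\le r_t$. This function is concave and nondecreasing in $r$. It is nonnegative wherever the constraints are feasible.

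For small enough $\epsilon>0$, we have the following property:

$$\text{if }\zeta_{tk}\ge(1-\epsilon)/n\text{ for all }t,k,\text{ then }\zeta\text{ is feasible with every }r_t=\rho^p/2.\tag{EC.1}$$

Indeed, with probability $1-\epsilon$, draw a uniform $J$ and set $\xi=\hat\xi^J$ and all $J_t=J$. With probability $\epsilon$, set $\xi=\hat\xi^1$ and draw the indices to complete their marginals. The transport costs are $O(\epsilon)$.

The point with uniform marginals and all $r_t=\rho^p$ is therefore in the relative interior of the feasible domain. Let $\varphi_0$ be the value there, which is the left-hand side of (4). If $\varphi_0=\infty$, we are done. Otherwise, $\varphi$ has a supergradient $(s,\lambda)$ at this point, and $\lambda\ge0$ by monotonicity. Apply the supergradient inequality to a point mass at $(\xi,(k_t)_t)$:

$$C(\xi)\le\varphi_0+\sum_{t\in\mathcal T}\big\{s_{tk_t}-\bar s_t+\lambda_t(D_t^{k_t}(\xi)-\rho^p)\big\}.$$

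Minimizing over the $k_t$ proves "$\ge$". ∎

**Lemma EC.2.** *Program (F) has an optimal solution.*

*Proof.* Every period lies in some window. Taking all $\lambda_t>\max_{\pi\in\Pi}|\pi|$, $t\in\mathcal T$, thus makes every $H_t$ term finite. So (F) is feasible.

For each $(\lambda,s)$, assign $g$ and $a$ their least values, allowing $+\infty$. The objective becomes a lower semicontinuous function of $(\lambda,s)$, because $-H_t$ and $-B_t$ are suprema of affine functions of $\lambda$. Every branch has positive weight in a mixture, and every plan after time one occurs in a branch. Any infinite value therefore propagates to $a_0$. Hence the objective is finite exactly on the feasible $(\lambda,s)$.

Adding a constant to all entries of $s_t$ leaves the objective unchanged, so assume $\bar s_t=0$. Apply (EC.1), placing the extra mass $\epsilon$ on a smallest entry of each $s_t$. Taking expectations in (8) and using $C^f\ge0$ gives

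$$a_0+\sum_t\lambda_t\rho^p\ge\sum_t\Big\{\tfrac12\lambda_t\rho^p+\epsilon\max_k(-s_{tk})\Big\}.$$

Since $\bar s_t=0$, the sublevel sets are bounded. The minimum is therefore attained. ∎

## Appendix B: Proof for Section 3.2

**Lemma EC.3.** *If the graph has no clique of size $K$, there is a Borel sequential prediction rule satisfying (9).*

*Proof.* Put $r_k=8\|x_1-\hat x_1^k\|_\infty$, so that $r_j+r_k\ge\mathsf d_{jk}$. We need the loss on $\chi(k)$ to be at most $\Lambda r_k$.

*Case 1: $r_j\le1-\eta$ for some $j$.* This $j$ is unique. Let $\vartheta=\Lambda r_j/w\le1/2$. While the observed bits agree with $\chi(j)$, predict at distance $\vartheta$ from its next bit. After a disagreement, predict $1/2$.

The loss on $\chi(j)$ is $\Lambda r_j$. The loss on any string is at most $(w+1)/2-\vartheta$, since the first disagreement costs $1-\vartheta$ and every other period costs at most $1/2$. For $k\ne j$, we have $r_k\ge2-r_j$, and hence

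$$\Lambda r_k+\vartheta\ge\Lambda\Big(2-(1-\eta)\frac{w-1}w\Big)=\frac{w+1}2\Big(1-\frac\eta4\Big)\Big(1+\eta\,\frac{w-1}{w+1}\Big)\ge\frac{w+1}2.$$

The last step uses $(w-1)/(w+1)\ge1/3$ and $\eta\le1$.

*Case 2: $r_k>1-\eta$ for all $k$.* The vertices with $r_k<2$ are pairwise adjacent, so they miss some color. Let $\chi^\circ$ be the first missing color. While the bits agree with $\chi^\circ$, predict in period $t$ at distance $\frac12+2^{t-1}\kappa$ from $\chi_t^\circ$. After a disagreement, predict $1/2$. These predictions lie in $[0,1]$.

A string that first disagrees in period $t$ incurs loss

$$\frac w2+(2^{t-1}-1)\kappa-2^{t-1}\kappa=\frac w2-\kappa\le\frac w2\Big(1-\frac{5\eta}4\Big)\le\Lambda(1-\eta).$$

This handles every vertex whose color is not $\chi^\circ$. The loss on $\chi^\circ$ is $w/2+(2^w-1)\kappa\le(w+1)/2\le2\Lambda$, and every vertex of that color has $r_k\ge2$. ∎

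## Appendix C: Proofs for Section 4

**Proof of Proposition 1.** It suffices to verify (7), which is the only property of the policy used to prove (8). Drop the index $t$. Since $w=p=1$,

$$\gamma y+G(y;x)=\max_k\{\Phi_k(y)-\lambda\|x-\hat x^k\|\}$$

for convex functions $\Phi_k$. A branch of slope $-b$ exists, so finiteness of $H$ forces $\lambda\ge b>0$. Let $W=V(I)+\gamma I$ and $Y=[I,I+\bar q]$. By (6), for each $k$ there is $y^k\in Y$ with $\gamma y^k+G(y^k;\hat x^k)\le W$. In particular, $\Phi_k(y^k)\le W$.

Lemma 1(ii) of Zhang, Yang and Gao (2024) states that, for every convex $\Phi:\mathbb R\to\mathbb R$ and all $x$ and $k$,

$$\Phi(S(x))-\|x-\hat x^k\|\le\max_j\{\Phi(S^j)-\|\hat x^j-\hat x^k\|\}.$$

Their restriction to nonnegative $S^j$ is removed by adding a constant. Apply this to $\Phi_k/\lambda$. Since $S^j$ is an unconstrained minimizer at $\hat x^j$,

$$\Phi_k(S(x))-\lambda\|x-\hat x^k\|\le\max_j\{\gamma S^j+G(S^j;\hat x^j)\}\le W.$$

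The projection $y$ of $S(x)$ onto $Y$ lies between $S(x)$ and $y^k$. Convexity gives $\Phi_k(y)-\lambda\|x-\hat x^k\|\le W$ for every $k$, which is (7). ∎

**Proof of Proposition 2.** Let $\tilde v$ be the value of the lifted problem. A lifted window involves the periods of a single original window, each at most twice. Every law in $\mathfrak M$ therefore lifts to an admissible law, and the worst-case cost of $\tilde f$ is at most $\tilde v$.

Conversely, take any admissible lifted process, with matching indices $J_2,\dots,J_T$ as in Lemma EC.1. Its blocks $(\tilde x_u,z_u)$ need not agree where they overlap. Define a path $\xi$ by taking $\xi_\tau$ to be the last entry of block $\tau$.

Let $\varepsilon_u(\tau)$ be the sum of the distances to $\hat\xi_\tau^{J_u}$ from the period-$\tau$ entries of blocks $u-1$ and $u$, counting only entries that exist. Then $\mathbb E\sum_\tau\varepsilon_u(\tau)\le2\rho$.

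Fix $t\in\mathcal T$. For $t-w<\tau<t$, follow the period-$\tau$ entry through blocks $\tau,\dots,t-1$, and then pass to $\hat\xi_\tau^{J_t}$. The triangle inequality gives

$$\delta_\tau^{J_t}\le\sum_{u=\tau+1}^t\varepsilon_u(\tau).$$

Also $\delta_t^{J_t}\le\varepsilon_t(t)$. Summing over $\tau$ yields $\mathbb ED_t^{J_t}(\xi)\le2(w-1)\rho$. Any original policy can be run on these last entries, so $\tilde v\le v_P(2(w-1)\rho)$.

Finally, by (4), $v_P(\rho)$ is an infimum of affine functions of $\rho$ that are nonnegative for all $\rho>0$. Their intercepts are nonnegative, so $v_P(c\rho)\le c\,v_P(\rho)$ for $c\ge1$. ∎

**Proof of Proposition 3.** The first inequality holds because $\mathbb P^\star\in\mathfrak M$. Under $f^S$,

$$y_t=\max_{1\le\tau\le t}\Big\{S_\tau(x_\tau)-\sum_{u=\tau}^{t-1}z_u\Big\}.$$

Let $\tilde y_t\ge0$ be the same maximum restricted to $\tau>t-w$. Put $o_t=(\bar S-\sum_{u=t-w+1}^{t-1}z_u)_+$ for $t>w$, and $o_t=0$ otherwise. Then $0\le y_t-\tilde y_t\le o_t$. The function $F_t=\Psi(\tilde y_t-z_t)+ho_t$ therefore satisfies

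$$\Psi(y_t-z_t)\le F_t\le\Psi(y_t-z_t)+(h+b)o_t.$$

It depends only on window $t\vee w$ and is $2(h\vee b)(L\vee1)$-Lipschitz. On that window, every $\mathbb P\in\mathfrak M$ is within distance $2\rho$ of $\mathbb P^\star$. Hence

$$\mathbb E_{\mathbb P}F_t\le\mathbb E_{\mathbb P^\star}F_t+4(h\vee b)(L\vee1)\rho.$$

Summing over $t$ bounds the worst-case cost of $f^S$, and therefore $v_P$. ∎
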